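\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\trdeg}{trdeg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Distance-Based Neural Networks are Complete for Solids and Closed Surfaces Exactly up to Dimension Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
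\maketitle

\begin{abstract}
Message-passing networks that use only pairwise distances are among the simplest invariant models for point clouds. They are known to be incomplete. However, the known counterexamples are special configurations, whereas many point clouds are samples of a solid or a surface. We determine what these networks can distinguish on such data. In dimension $d\le 5$, we prove that $d+1$ iterations of the underlying test, 1-EWL, separate all non-congruent compactly supported probability measures that do not lie on an algebraic cone with apex at their centroid. This covers every solid and every closed surface, however symmetric. In every dimension $d\ge 6$ the statement fails at any depth, even for convex bodies. In all dimensions we characterize the indistinguishable pairs exactly, in terms of isomorphisms of Laplacian algebras. As a consequence, four-layer distance-based networks are universal on well-sampled three-dimensional shapes, with a size that does not depend on the number of points.
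\end{abstract}

\section{Introduction}

A common way to make a point-cloud network invariant to permutations and rigid motions is to let the points exchange messages that depend only on their distances, as in SchNet \citep{schnet}. The separation power of these networks is that of the \emph{1-EWL test}, which is color refinement on the complete graph weighted by distances.

\citet{pozdnyakov} found non-congruent clouds in $\RR^3$ that this test cannot separate. \citet{hordan} showed that the test succeeds outside a set of measure zero, and then asked: ``Is 1-EWL all you need?'' They argued that it is not, because a Lipschitz model that fails on a null set also performs badly near that set. They therefore turned to higher-order tests, which they proved to be complete.

Their objection becomes stronger as the clouds grow. A random sample of $n$ points from a box is almost surely generic, but as $n\to\infty$ it converges to a symmetric object. A fixed continuous network with mean aggregation can use only the information that survives in this limit, and generic completeness says nothing about that information. To understand such networks on sampled data, one must study the test on the shapes themselves, with no genericity assumption. This leads to two questions.

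\medskip\noindent\textbf{Question 1} Does 1-EWL determine every solid, and every closed surface, up to rigid motion? If so, how many iterations does it need?

\medskip\noindent\textbf{Question 2} Can one distance-based network approximate a given invariant function on well-sampled clouds of all sizes?

\medskip
We answer both questions for a class of measures that we call \emph{thick}, which contains all solids and closed surfaces. The answer depends on the dimension. It is positive for $d\le5$ and negative for $d\ge6$.

The main idea is to study the polynomials whose value at a point can be read from the color of that point. For a thick shape, these polynomials turn out to form an algebra that is closed under the Laplacian. The test sees this algebra together with its Laplacian, and nothing else. Completeness thus becomes a rigidity question: is every isomorphism of such algebras induced by an orthogonal map? The first obstruction is a quartic polynomial on $\RR^6$ from Cartan's theory of isoparametric hypersurfaces.

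Our results are as follows.
\begin{enumerate}
\item In every dimension, we characterize the pairs of thick shapes that 1-EWL cannot separate. We show that $d+1$ iterations are as strong as infinitely many (Theorem~\ref{thm:char}).
\item For $d\le5$, we prove that $d+1$ iterations separate all non-congruent thick shapes (Theorem~\ref{thm:complete}).
\item For every $d\ge6$, we construct indistinguishable convex bodies, and indistinguishable solids with different fundamental groups (Theorem~\ref{thm:six}).
\item We deduce a universality theorem that is uniform in the number of points, and show that it holds exactly when $d\le5$ (Theorem~\ref{thm:net}).
\end{enumerate}

\subsection{Related Work}

\paragraph{The power of 1-EWL} Further finite counterexamples were given by \citet{li2023}. \citet{li2025} strengthened the generic completeness theorem of \citet{hordan}: a finite cloud in $\RR^3$ is identified whenever its color classes do not all have the same centroid. This is the closest positive result that we know of. Its hypothesis fails for every centrally symmetric shape.

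\paragraph{Complete constructions} \citet{dellerose} proved that three iterations of $(d-1)$-WL are complete for finite clouds in $\RR^d$. In particular, 1-EWL is complete for finite planar clouds. Other complete models are given by \citet{hordan}, \citet{li2025} and \citet{dym2026}. For $d\ge3$, all of these use more than distance-based messages between points. We leave the architecture unchanged.

\paragraph{Distance distributions} The distribution of the distance between two random points does not determine a planar convex body \citep{mallows}. The finer \emph{local} distance distribution \citep{memoli2011}, whose injectivity is studied by \citet{memolineedham}, is the output of one iteration of our test. We extend color refinement to measures in the way that \citet{grebik}, \citet{chen} and \citet{boker} do for graphons and Markov chains. The passage from separation to approximation is the standard Stone--Weierstrass argument, used also in the last two papers.

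\paragraph{Laplacian algebras and foliations} Laplacian algebras were introduced by \citet{mendesradeschi}, who showed that they correspond to manifold submetries of spheres. We borrow from them the commutator identity \eqref{eq:comm}. Our rigidity argument uses moving frames in the manner of \citet{cartan39}. It is related to the homogeneity theorems for low-dimensional metric foliations \citep{gromollgrove,radeschi} and to the problem of lifting isometries of orbit spaces \citep{mendes}, but does not rely on those results. The polynomials in our counterexamples are classical \citep{cartan40,nomizu,fkm}. To our knowledge, their connection with message passing is new.

\subsection*{Mathematical Notation}

A \emph{shape} is a compactly supported Borel probability measure on $\RR^d$, translated so that its centroid is the origin. A solid or a surface is identified with its normalized volume or area measure, and a point cloud with its empirical measure. Two shapes are \emph{congruent} if some $g\in O(d)$ maps one to the other.

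We write $r=\|x\|$, and $P_j$ for the homogeneous polynomials of degree $j$ on $\RR^d$. The \emph{moments} of a shape $\mu$ are the polynomials
\[
m_j^\mu(x)=\int\ip{x}{y}^j\,d\mu(y)\in P_j .
\]
They determine $\mu$. For $q\in P_i$, let $q(\partial)$ be the associated differential operator. Every compactly supported finite signed measure $\eta$ satisfies
\begin{equation}\label{eq:dual}
q(\partial)\int\ip{x}{y}^{i+j}d\eta(y)=\frac{(i+j)!}{j!}\int\ip{x}{y}^jq(y)\,d\eta(y).
\end{equation}
The transcendence degree $\trdeg\A$ of an algebra of polynomials is the largest number of algebraically independent elements in it.

\section{The 1-EWL Test for Shapes}

Fix a closed ball $\Omega$ about the origin that contains the shapes under discussion. Given $\mu$, the test starts with a constant coloring $\C_0$ of $\Omega$ and refines it by
\begin{equation}\label{eq:test}
\C_{t+1}(x)=\Big(\C_t(x),\ \Law_{y\sim\mu}\big(\C_t(y),\|x-y\|\big)\Big).
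\end{equation}
Its output after $T$ iterations is $\Law_{y\sim\mu}\C_T(y)$. We write $\mu\equiv_T\nu$ if the two outputs agree, and $\mu\equiv\nu$ if they agree for all $T$. For clouds of a fixed size, laws are normalized multisets, so this is the usual 1-EWL test.

The colors lie in compact metrizable spaces $\Col_t$. Here $\Col_0$ is a point and $\Col_{t+1}=\Col_t\times\mathrm{Prob}(\Col_t\times[0,\operatorname{diam}\Omega])$, with the weak topology. By induction, $\C_t(x)$ is jointly continuous in $x$ and $\mu$. Hence the output is continuous in $\mu$.

\begin{definition}[Thick Shape]
A shape is \emph{thick} if no nonzero homogeneous polynomial vanishes on its support.
\end{definition}

A shape is thick whenever the rays from the origin through its support cover an open set. This holds for every shape with a density, and for every shape whose support contains the boundary of a nonempty bounded open set. It also holds for every triangle mesh in $\RR^3$ with a face whose plane misses the centroid. A finite cloud in dimension $d\ge2$ is never thick; we return to finite clouds in Section~\ref{sec:net}.

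\subsection{What Does 1-EWL See?}

\begin{definition}[Laplacian Algebra]
A \emph{Laplacian algebra} is a graded unital subalgebra of $\RR[x_1,\dots,x_d]$ that contains $r^2$ and is closed under the Laplacian $\Delta$. An \emph{isomorphism} of Laplacian algebras is an algebra isomorphism that preserves degrees, fixes $r^2$ and commutes with $\Delta$.
\end{definition}

For example, the invariants of a subgroup of $O(d)$ form a Laplacian algebra, and an orthogonal change of variables gives an isomorphism.

\begin{theorem}\label{thm:char}
For thick shapes $\mu,\nu$ in any dimension $d$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mu\equiv_{d+1}\nu$.
\item[(b)] $\mu\equiv\nu$.
\item[(c)] There is an isomorphism $\Phi:\A\to\A'$ of Laplacian algebras with $m_j^\mu\in\A$ and $\Phi m_j^\mu=m_j^\nu$ for all $j$.
\end{enumerate}
\end{theorem}

We first prove that (c) implies (b), in a form that will also produce our counterexamples.

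\begin{lemma}\label{lem:transfer}
If two shapes $\mu,\nu$ satisfy (c), then $\mu\equiv\nu$. The same conclusion holds for the normalizations of $w(p_1,\dots,p_s)\mu$ and $w(\Phi p_1,\dots,\Phi p_s)\nu$, whenever $p_1,\dots,p_s\in\A$ and $w\ge0$ is a bounded Borel function for which the first measure is nonzero.
\end{lemma}

\begin{proof}
Regard $q\in P_i$ as a multiplication operator, and let $\mathrm{ad}_\Delta$ denote the commutator with $\Delta$. Since $\mathrm{ad}_\Delta x_l=2\partial_l$ and $\mathrm{ad}_\Delta\partial_l=0$, the Leibniz rule gives
\begin{equation}\label{eq:comm}
\mathrm{ad}_\Delta^{\,i}(q)=2^i\,i!\,q(\partial).
\end{equation}
So for homogeneous $q\in\A$, the operator $q(\partial)$ preserves $\A$, and $\Phi\circ q(\partial)=(\Phi q)(\partial)\circ\Phi$. Applying this to the moments and using \eqref{eq:dual}, we obtain
\begin{equation}\label{eq:transfer}
\Phi\int\ip{\cdot}{y}^jq(y)\,d\mu(y)=\int\ip{\cdot}{y}^j(\Phi q)(y)\,d\nu(y)\qquad(q\in\A,\ j\ge0).
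\end{equation}

Call $x,x'$ \emph{matched} if $q(x)=(\Phi q)(x')$ for all $q\in\A$. Matched points have the same norm. Let $q_1,q_2,\dots$ span $\A$. For matched $x,x'$, \eqref{eq:transfer} says that the sequences of bounded random variables
\[
\big(\ip{x}{y},q_1(y),q_2(y),\dots\big),\ y\sim\mu,
\qquad
\big(\ip{x'}{y'},\Phi q_1(y'),\Phi q_2(y'),\dots\big),\ y'\sim\nu,
\]
have the same mixed moments, and hence the same law. There is therefore a coupling of $\mu$ and $\nu$ under which, almost surely, $y,y'$ are matched and $\|x-y\|=\|x'-y'\|$.

By induction on $t$ in \eqref{eq:test}, matched points receive the same color. The points $x=x'=0$ are matched, and their coupling shows that the outputs agree. Finally, multiplying each coupling by $w(p_1(y),\dots,p_s(y))$ and normalizing gives a coupling of the reweighted measures with the same properties.
\end{proof}

For the converse we need a geometric form of (c).

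\begin{definition}[Common Quotient]
Let $U,U'\subset\RR^d$ and $B\subset\RR^e$ be nonempty open sets, and let $\pi:U\to B$ and $\pi':U'\to B$ be smooth surjective submersions. A pair of functions $(p,p')$ \emph{descends} if $p=f\circ\pi$ on $U$ and $p'=f\circ\pi'$ on $U'$ for one smooth function $f$ on $B$. We call $(\pi,\pi')$ a \emph{common quotient of dimension $e$} if $(r^2,r^2)$ descends, and $(\Delta p,\Delta p')$ descends whenever $(p,p')$ does.
\end{definition}

\begin{proposition}\label{prop:quotient}
If $\mu,\nu$ are thick and $\mu\equiv_{d+1}\nu$, then there is a common quotient to which every pair $(m_j^\mu,m_j^\nu)$ descends.
\end{proposition}

\begin{proof}[Proof idea]
If $q\in P_j$ can be read from the colors at time $t$, then $\int\ip{x}{y}^jq(y)\,d\mu(y)$ can be read at time $t+1$. Thickness makes this map injective, so there are many such integrals. The test also knows their Laplacians. Within $d$ steps, the transcendence degree of the readable polynomials fails to increase. At that step the integrals are too numerous to satisfy a common linear differential equation on the space of colors. Their $2$-jets therefore span, and so they determine the Laplacian on that space. The full proof is in the appendix.
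\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Clearly (b) implies (a), and Lemma~\ref{lem:transfer} shows that (c) implies (b). Assume (a), and let $\mathcal G$ be the set of pairs of polynomials that descend to the quotient of Proposition~\ref{prop:quotient}. It is an algebra, is closed under $\Delta$, and contains $(r^2,r^2)$ and the pairs of moments. The identity $\Delta(r^2p)-r^2\Delta p=2dp+4\,x\cdot\nabla p$ shows that $\mathcal G$ is closed under $x\cdot\nabla$, so it is graded. If one member of a pair in $\mathcal G$ is zero, then the other vanishes on an open set and is zero too. Thus $\mathcal G$ is the graph of an isomorphism as in (c).
\end{proof}

\section{1-EWL is Complete up to Dimension Five}

Define the \emph{rank} of $\mu$ to be the transcendence degree of the smallest Laplacian algebra that contains its moments.

\begin{theorem}\label{thm:complete}
Let $\mu$ be a thick shape in $\RR^d$. Suppose that $d\le5$, or that $\mu$ has rank at least $d-2$. Then:
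\begin{enumerate}
\item[(i)] a thick shape $\nu$ satisfies $\mu\equiv_{d+1}\nu$ if and only if it is congruent to $\mu$;
\item[(ii)] an arbitrary shape $\nu$ satisfies $\mu\equiv\nu$ if and only if it is congruent to $\mu$.
\end{enumerate}
\end{theorem}

In particular, four iterations separate all non-congruent solids and closed surfaces in $\RR^3$. The proof rests on the following rigidity statement.

\begin{proposition}\label{prop:rigid}
Let $(\pi,\pi')$ be a common quotient of dimension $e$. If $d\le5$ or $e\ge d-2$, then there is $g\in O(d)$ such that $\pi'\circ g=\pi$ on a nonempty open set.
\end{proposition}

\begin{proof}[Proof idea]
Both maps are Riemannian submersions onto the same base. Expanding the metric and the Laplacian of the base around a point, we recover several invariants of the fiber above it. When the fibers have dimension at most two, these invariants determine all derivatives of a suitable moving frame. When $d\le5$ and the fibers are larger, the fibers are pieces of spheres or of hypersurfaces of $S^4$ with constant principal curvatures, and Cartan's argument applies. The full proof is in the appendix.
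\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The test is invariant, so congruent shapes are never separated. Let $\nu$ be thick with $\mu\equiv_{d+1}\nu$, and take the common quotient of Proposition~\ref{prop:quotient}. The polynomials that factor through $\pi$ include the Laplacian algebra generated by the moments of $\mu$. Algebraically independent polynomials have generically independent differentials, so $e$ is at least the rank of $\mu$. Proposition~\ref{prop:rigid} now gives $g\in O(d)$ with $m_j^\nu\circ g=m_j^\mu$ for all $j$, first on an open set and hence everywhere. Thus $g$ maps $\mu$ to $\nu$, which proves (i).

Part (ii) follows from (i) and Lemma~\ref{lem:thick} in the appendix, which shows that $\mu\equiv\nu$ forces $\nu$ to be thick.
\end{proof}

Any shape can be made thick by blurring it, and this removes all counterexamples in dimension at most five.

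\begin{corollary}
Let $\beta$ be the uniform measure on a ball of any positive radius about the origin. Suppose that $d\le5$, or that $\mu$ is a finite cloud spanning $\RR^d$. Then $\mu*\beta\equiv_{d+1}\nu*\beta$ if and only if $\mu$ and $\nu$ are congruent.
\end{corollary}

\begin{proof}
Both convolutions have densities, so they are thick. The moment $m_j^{\mu*\beta}$ equals $m_j^\mu$ plus a fixed combination of the polynomials $r^{2i}m_{j-2i}^\mu$ with $i\ge1$. Hence convolution preserves the rank, and congruent convolutions come from congruent shapes. If $\mu$ is a spanning cloud $y_1,\dots,y_n$, then Newton's identities show that each linear form $\ip{x}{y_i}$ is algebraic over the moments, so the rank is $d$. Theorem~\ref{thm:complete} applies in both cases.
\end{proof}

\subsection{Incompleteness from Dimension Six}

Let $d\ge6$. Write $x=(z,v)\in\mathbb C^3\times\RR^{d-6}$ and $s=\|z\|$, and define
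\[
F(x)=2\,|z_1^2+z_2^2+z_3^2|^2-s^4 .
\]

\begin{theorem}\label{thm:six}
For every $d\ge6$, each of the following is a pair of non-congruent thick shapes that no number of 1-EWL iterations separates:
\begin{enumerate}
\item[(i)] the convex bodies $K_\pm=\{r^4\pm\epsilon F\le1\}$, for small $\epsilon>0$;
\item[(ii)] their boundaries, which are real-analytic closed hypersurfaces;
\item[(iii)] the solids $\Sigma_\pm=\{1\le r\le2,\ \pm F\ge r^4/2\}$, whose fundamental groups are $\mathbb Z$ and $\mathbb Z/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Q=|z_1^2+z_2^2+z_3^2|^2$. Then $\Delta Q=16s^2$, $\Delta s^4=32s^2$, and $\|\nabla Q\|^2=\ip{\nabla Q}{\nabla s^4}=16s^2Q$. Hence $\Delta F=0$ and $\|\nabla F\|^2=16s^6$. It follows that
\[
\Delta(s^{2i}F^j)=2i(2i+4+8j)\,s^{2i-2}F^j+16j(j-1)\,s^{2i+6}F^{j-2}.
\]
The parity of $j$ is preserved. So $\A=\RR[s^2,F,\|v\|^2]$ is a Laplacian algebra, and $F\mapsto-F$ defines an automorphism $\Phi$ of it.

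The moments of the uniform measure on a ball are multiples of powers of $r^2$, so $\Phi$ fixes them. Reweighting this measure as in Lemma~\ref{lem:transfer} gives $K_+\equiv K_-$ and $\Sigma_+\equiv\Sigma_-$. For (ii), put $G=r^4+\epsilon F$ and use the weight $\|\nabla G\|\cdot\mathbf 1_{\{1\le G\le1+\delta\}}$. This is allowed because $\|\nabla G\|^2=\frac12\Delta G^2-G\Delta G$ lies in $\A$ and is sent to $\|\nabla\Phi G\|^2$. As $\delta\to0$, the coarea formula and the continuity of the test give $\partial K_+\equiv\partial K_-$.

The Hessian of $r^4$ is at least $4r^2I$, so $K_\pm$ are convex for small $\epsilon$. All of the shapes are symmetric about the origin. On the unit sphere we have $|F|\le s^4\le1$, and the two extreme sets are
\begin{align*}
\{F=1\}&=\{(e^{i\theta}u,0):u\in S^2\}\cong(S^1\times S^2)/\{\pm1\},\\
\{F=-1\}&=\{((u+iu')/\sqrt2,\,0):u,u'\in S^2,\ u\perp u'\}\cong SO(3).
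\end{align*}
Their fundamental groups are $\mathbb Z$ and $\mathbb Z/2$. Up to scale, these are the sets of points farthest from the origin in $K_-$ and $K_+$, respectively. So the pairs (i) and (ii) are not congruent.

Finally, the gradient of $F$ along the unit sphere has squared norm $16(s^6-F^2)$, which is positive when $0<|F|<1$. Radial projection and the gradient flow therefore show that $\Sigma_\pm$ is homotopy equivalent to $\{F=\pm1\}$.
\end{proof}

The rank condition in Theorem~\ref{thm:complete} cannot be lowered to $d-3$ either. Appendix~\ref{app:hopf} gives a counterexample of rank five in $\RR^8$.

\section{Universal GNNs for Sampled Point Clouds}\label{sec:net}

A \emph{distance-based network} with $T$ layers starts from constant features $h_i^{(0)}$ and computes
\[
h_i^{(t+1)}=\phi_t\Big(h_i^{(t)},\frac1n\sum_{j=1}^n\psi_t\big(h_j^{(t)},\|x_i-x_j\|\big)\Big),
\qquad
\mathcal N(X)=\phi\Big(\frac1n\sum_{i=1}^nh_i^{(T)}\Big).
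\]
Here $\phi_t,\psi_t,\phi$ are multilayer perceptrons with a continuous non-polynomial activation. Replacing averages by integrals defines $\mathcal N$ on all shapes, as a continuous function of the output of $T$ iterations of the test.

Let $\K$ be the compact space of shapes in the unit ball, with the weak topology. For a sequence $\lambda$ of positive numbers and $D\in\mathbb N\cup\{\infty\}$, define
\[
\K_D(\lambda)=\Big\{\mu\in\K:\ \int q^2\,d\mu\ge\lambda_j\int_{S^{d-1}}q^2\ \text{ for all }1\le j\le D\text{ and }q\in P_j\Big\}.
\]
A shape in $\K$ is thick exactly when it belongs to some $\K_\infty(\lambda)$. For finite $D$, membership amounts to finitely many eigenvalue bounds. It holds for every cloud in $\K$ that is close enough to a shape in $\K_\infty(2\lambda)$, such as a large sample of that shape.

\begin{theorem}\label{thm:net}
Let $d\le5$, and let $f:\K\to\RR$ be continuous and $O(d)$-invariant. For every $\lambda$ and $\epsilon>0$ there are a finite $D$ and a distance-based network $\mathcal N$ with $d+1$ layers such that
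\[
|\mathcal N(X)-f(X)|<\epsilon
\]
for all point clouds $X\in\K_D(\lambda)$, of all sizes. For every $d\ge6$ this is false, even if any number of layers is allowed.
\end{theorem}

The proof is in the appendix. The theorem answers the objection of \citet{hordan} for sampled three-dimensional shapes. Indistinguishable clouds exist, but they impose no positive lower bound on the approximation error as the sampling improves.

\subsection*{Future Work}
Theorem~\ref{thm:net} is proved by compactness and gives no bound on $D$ or on the width. A quantitative version would require a stable form of Proposition~\ref{prop:rigid}. We do not claim that $d+1$ iterations are necessary. We also do not know whether the 2-WL test is complete for thick shapes in every dimension.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{From Colors to a Common Quotient}

\begin{proof}[Proof of Proposition~\ref{prop:quotient}]
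Primes denote objects built from $\nu$. Each color records the previous one, so $\mu\equiv_t\nu$ for all $t\le d+1$.

\paragraph{Step 1: polynomials computed by the test.}
We have $\int\|x-y\|^2d\mu(y)=\|x\|^2+\sigma^2$, where $2\sigma^2$ is the $\mu$-average of the left side. The constant $\sigma^2$ is therefore the same for $\nu$. So for each $t\ge1$ there is a continuous function $\rho$ on $\Col_t$ with $\|x\|^2=\rho(\C_t(x))=\rho(\C'_t(x))$.

For $t\ge1$ and a continuous function $f$ on $\Col_t$, put
\[
T_jf(x)=\int\ip{x}{y}^jf(\C_t(y))\,d\mu(y)\in P_j .
\]
Let $V_t$ be the span of these polynomials over all $j$ and $f$. It contains the moments. Since $2\ip{x}{y}=\|x\|^2+\|y\|^2-\|x-y\|^2$, there is a single continuous function $f_j$ on $\Col_{t+1}$ such that, on $\Omega$,
\begin{equation}\label{eq:read}
T_jf=f_j\circ\C_{t+1},\qquad T'_jf=f_j\circ\C'_{t+1}.
\end{equation}
Differentiating under the integral gives
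\begin{equation}\label{eq:lap}
\Delta T_jf=j(j-1)\,T_{j-2}(\rho f),\qquad\Delta T'_jf=j(j-1)\,T'_{j-2}(\rho f).
\end{equation}

\paragraph{Step 2: counting.}
Let $\A_t$ be the graded algebra spanned by the homogeneous polynomials that agree on $\supp\mu$ with a continuous function of $\C_t$. Then $r^2\in\A_1\subset\A_2\subset\cdots$, and $V_t\subset\A_{t+1}$ by \eqref{eq:read}.

The map $q\mapsto\int\ip{\cdot}{y}^jq(y)\,d\mu(y)$ is injective on $P_j$. Indeed, by \eqref{eq:dual}, applying $q(\partial)$ to the image of $q$ gives $j!\int q^2d\mu$, which is positive for $q\ne0$ by thickness. This map sends $\A_t\cap P_j$ into $V_t$, so
\begin{equation}\label{eq:count}
\dim(\A_t\cap P_j)\le\dim(V_t\cap P_j)\le\dim(\A_{t+1}\cap P_j).
\end{equation}

The numbers $\trdeg\A_1\le\dots\le\trdeg\A_{d+1}$ lie between $1$ and $d$. Fix $t\le d$ with $\trdeg\A_t=\trdeg\A_{t+1}$. Let $\B\subset\A_{t+1}$ be the algebra generated by $V_t$ and $r^2$, and put $e=\trdeg\B$. Then $\A_t$ contains $e$ algebraically independent homogeneous polynomials. Counting the monomials in them and using \eqref{eq:count}, we find $c>0$ such that
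\begin{equation}\label{eq:growth}
\dim\{p\in V_t:\deg p\le N\}\ge cN^e\qquad\text{for all large }N.
\end{equation}

\paragraph{Step 3: matching the two shapes.}
Consider a polynomial expression in the generators $r^2$ and $T_jf$ whose terms all have the same degree in $x$. By thickness, it is the zero polynomial exactly when the integral of its square against $\mu$ vanishes. By \eqref{eq:read} and $\mu\equiv_{t+1}\nu$, this integral equals the corresponding integral for $\nu$. Hence $r^2\mapsto r^2$, $T_jf\mapsto T'_jf$ defines a graded algebra isomorphism $\Phi:\B\to\B'$. By \eqref{eq:lap}, $V_t$ is closed under $\Delta$, and $\Phi\Delta=\Delta\Phi$ on $V_t$.

The common law of the colors at time $t+1$ has support $\C_{t+1}(\supp\mu)=\C'_{t+1}(\supp\nu)$. So every $x\in\supp\mu$ has a partner $x'$ with $p(x)=(\Phi p)(x')$ for all $p\in\B$. Since $\Phi$ is graded, every point of the cone over $\supp\mu$ also has a partner. By thickness, no nonzero polynomial vanishes on this cone.

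Let $\pi=(u_1,\dots,u_e)$ be a transcendence basis consisting of elements of $\B$, and let $\pi'=(\Phi u_1,\dots,\Phi u_e)$. The critical values of $\pi$ and $\pi'$ form a semi-algebraic null set, so some nonzero polynomial $R_0$ on $\RR^e$ vanishes on them. The fraction field of $\B$ is an intermediate field of $\RR(x_1,\dots,x_d)/\RR$, so it is finitely generated. Choose $p_1,\dots,p_s\in\B$ that generate it together with $\pi$. Let $R_i(\pi,p_i)=0$ be a nonzero polynomial relation of least degree in the last variable, and let $\dot R_i$ be the derivative of $R_i$ in that variable. Then
\[
R_0(\pi)\prod_{i=1}^s\dot R_i(\pi,p_i)
\]
is a nonzero polynomial. Choose $x$ in the cone where it does not vanish, and let $x'$ be a partner of $x$.

Both $\pi$ and $\pi'$ are submersions at these points, and $\pi(x)=\pi'(x')$. Choose neighborhoods $U$ of $x$ and $U'$ of $x'$ that are mapped submersively, with connected fibers, onto the same ball $B$. Every $p\in\B$ is algebraic over $\RR(\pi)$, so $dp\wedge du_1\wedge\dots\wedge du_e=0$. Thus $p=\bar p\circ\pi$ on $U$ for an analytic function $\bar p$ on $B$. Likewise, $\Phi p=\bar p'\circ\pi'$ on $U'$.

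The functions $\bar p_i$ and $\bar p_i'$ solve the same equation $R_i=0$ and agree at $\pi(x)$. Since $\dot R_i\ne0$ there, the implicit function theorem gives $\bar p_i=\bar p_i'$. Every element of $\B$ is a rational function of $\pi$ and the $p_i$, so $\bar p=\bar p'$ for all $p\in\B$. In other words, every pair $(p,\Phi p)$ descends. This includes $(r^2,r^2)$ and the pairs of moments.

\paragraph{Step 4: the $2$-jets span.}
Let $E$ be an affine $e$-plane through $x$ that is transverse to the fiber of $\pi$. Near $\pi(x)$ we may use $E$ as a coordinate chart for $B$. In this chart $\bar p$ is the polynomial $p|_E$. Restriction to $E$ is injective on $\B$, because $\bar p=0$ forces $p$ to vanish on an open set.

Suppose that at every point of $E$ near $x$, the $2$-jets of the polynomials $p|_E$ with $p\in V_t$ fail to span the space of all $2$-jets. Then all maximal minors formed from the vectors $(\partial^\alpha(p|_E))_{|\alpha|\le2}$ vanish identically. Linear algebra over the field of rational functions on $E$ gives a nonzero linear differential operator, of order at most two and with polynomial coefficients, that annihilates all these polynomials.

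Choose a hyperplane of $E$ that is non-characteristic for this operator at some point. The Taylor series of a solution at that point is determined recursively by the restrictions to the hyperplane of the solution and of its normal derivative. These are two polynomials in $e-1$ variables. So the polynomial solutions of degree at most $N$ form a space of dimension $O(N^{e-1})$, which contradicts \eqref{eq:growth}.

The $2$-jets therefore span at some point, and hence on an open subset of $B$. Replace $B$ by this subset, and $U,U'$ by its preimages.

\paragraph{Step 5: the Laplacian descends.}
Let $f$ be smooth on $B$, and let $b\in B$. Choose $p\in V_t$ such that $\bar p$ and $f$ have the same $2$-jet at $b$. For all $y\in U$ and $y'\in U'$ above $b$,
\[
\Delta(f\circ\pi)(y)=\Delta p(y)=\overline{\Delta p}\,(b)=(\Phi\Delta p)(y')=(\Delta\Phi p)(y')=\Delta(f\circ\pi')(y').
\]
So the pair of Laplacians descends, and $(\pi,\pi')$ is a common quotient.
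\end{proof}

\begin{lemma}\label{lem:thick}
If $\mu$ is thick and $\mu\equiv\nu$, then $\nu$ is thick.
\end{lemma}

\begin{proof}
Steps 1 and 2 above did not use the thickness of $\nu$. Fix $j$. The spaces $\A_t\cap P_{2j}$ stabilize as $t$ grows, so by \eqref{eq:count} they equal $V_t\cap P_{2j}$ for large $t$. Thus $r^{2j}=T_{2j}f$ for some $t$ and $f$.

Equip $P_{2j}$ with the inner product $[p,q]=p(\partial)q/(2j)!$. By \eqref{eq:dual}, $[p,T_{2j}f]=\int p\cdot(f\circ\C_t)\,d\mu$, and similarly for $\nu$. Together with \eqref{eq:read}, this shows that $[T_{2j}f,T_{2j}f]$ and $[r^{2j},T_{2j}f]$ are unchanged when $\mu$ is replaced by $\nu$. Hence $T'_{2j}f-r^{2j}$ has the same norm as $T_{2j}f-r^{2j}$, and so it is zero.

If $q\in P_j$ vanishes on $\supp\nu$, then $[q^2,r^{2j}]=\int q^2\cdot(f\circ\C'_t)\,d\nu=0$. But $r^{2j}$ is a positive multiple of $\int_{S^{d-1}}\ip{x}{y}^{2j}dy$, so $[q^2,r^{2j}]$ is a positive multiple of $\int_{S^{d-1}}q^2$. Therefore $q=0$.
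\end{proof}

\subsection{Rigidity of Common Quotients}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
By the identity $2\ip{\nabla p}{\nabla q}=\Delta(pq)-p\Delta q-q\Delta p$, inner products of gradients of descending pairs descend. So $B$ carries a Riemannian metric for which both $\pi$ and $\pi'$ are Riemannian submersions.

Fix $b\in B$ and an orthonormal basis $E_1,\dots,E_e$ of $T_bB\cong\RR^e$. Let $M$ and $M'$ be the fibers above $b$, and let $k=d-e$ be their dimension. We describe each construction on $M$ and make the same construction on $M'$. We call a quantity \emph{constant} if it has one and the same value on all of $M$ and $M'$.

For $Z\in\RR^e$, let $\tilde Z$ be the normal field along $M$ that projects to $Z$. A Riemannian submersion maps geodesics orthogonal to a fiber to geodesics \citep{oneill}. Hence
\begin{equation}\label{eq:exp}
\pi\big(y+\tilde Z(y)\big)=\exp_b(Z)\qquad\text{for }y\in M\text{ and small }Z.
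\end{equation}
Define symmetric operators $S_Z$ on $T_yM$, and a skew bilinear map $a:\RR^e\times\RR^e\to T_yM$, by
\[
D_v\tilde Z=-S_Zv+\sum_{i=1}^e\ip{v}{a(Z,E_i)}\,\tilde E_i\qquad(v\in T_yM).
\]
Since $(r^2,r^2)$ descends, the position vector $y=\frac12\nabla r^2$ equals $\tilde Z_0(y)$ for a constant vector $Z_0$. In particular, $S_{Z_0}=-I$ and $a(Z_0,\cdot)=0$.

\paragraph{Step 1: invariants of a fiber.}
Use $(y,Z)\mapsto y+\tilde Z(y)$ as local coordinates near $M$. Their volume density is $J=\det(I-S_Z)$. By \eqref{eq:exp}, every smooth function of $Z$ descends. Its Laplacian, and the inner products of gradients of such functions, are therefore functions of $Z$ alone, and they are the same for $M'$.

The gradient of $\|Z\|^2/2$ is the field $Z\cdot\partial_Z$, so
\[
\Delta\big(\|Z\|^2/2\big)=e+Z\cdot\partial_Z\log J=e-\sum_{j\ge1}\tr S_Z^j .
\]
Thus each $\tr S_Z^j$ is constant, and $J$ depends only on $Z$.

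For $W\in\RR^e$, let $\ell_W=\ip{W}{Z}$. The gradient of $\ell_W$ at $(y,Z)$ has the form $\tilde W(y)+u$ with $u\in T_yM$. It is orthogonal to $v+D_v\tilde Z$ for every $v\in T_yM$, which gives $u=-(I-S_Z)^{-1}a(Z,W)$. Hence
\[
\|\nabla\ell_W\|^2=\|W\|^2+\|(I-S_Z)^{-1}a(Z,W)\|^2 .
\]
In the coordinates $(y,Z)$, the $M$-component of $\nabla\ell_W$ is $-(I-S_Z)^{-2}a(Z,W)$, and the $Z_i$-component is $\ip{\nabla\ell_{E_i}}{\nabla\ell_W}$. Therefore
\[
\Delta\ell_W=-\dv_M\big((I-S_Z)^{-2}a(Z,W)\big)+\frac1J\sum_{i=1}^e\partial_{Z_i}\big(J\ip{\nabla\ell_{E_i}}{\nabla\ell_W}\big).
\]
The left side and the last term are functions of $Z$ alone, the same for $M$ and $M'$, and so the divergence is too. Take its linear term in $Z$, and the terms of degrees two and three in $\|\nabla\ell_W\|^2$. We conclude that for all $Z$, $W$ and $j$, the following are constant:
\begin{equation}\label{eq:inv}
\tr S_Z^j,\qquad\|a(Z,W)\|^2,\qquad\ip{S_Za(Z,W)}{a(Z,W)},\qquad\dv_Ma(Z,W).
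\end{equation}

\paragraph{Step 2: moving frames.}
An \emph{adapted frame} at $y$ is a matrix $\mathcal F=(e_1,\dots,e_k,\tilde E_1(y),\dots,\tilde E_e(y))\in O(d)$. It determines the point $y=\tilde Z_0(y)$. For a local field of adapted frames, the entries of $\mathcal F^{-1}D_{e_\gamma}\mathcal F$ are, up to sign,
\begin{equation}\label{eq:entries}
\ip{S_{E_i}e_\gamma}{e_\alpha},\qquad\ip{e_\gamma}{a(E_i,E_j)},\qquad\Gamma_{\gamma\alpha\beta}=\ip{D_{e_\gamma}e_\alpha}{e_\beta}.
\end{equation}

It suffices to find bundles of adapted frames, over open pieces of $M$ and $M'$, that are integral manifolds of the same left-invariant distribution on $O(d)$. Indeed, choose $g\in O(d)$ taking a frame of the first bundle to a frame of the second. Two integral manifolds through a point coincide near that point. So $g$ maps a piece of $M$ into $M'$ and preserves the fields $\tilde Z$, and \eqref{eq:exp} gives $\pi'\circ g=\pi$ on an open set.

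In particular, it suffices to find local frame fields on $M$ and $M'$ for which all the entries \eqref{eq:entries} are constant. This settles the case $k=0$.

Assume that $k\ge1$, so that $Z_0\ne0$. If $e\le2$, then $a(Z_0,\cdot)=0$ forces $a=0$. Our hypotheses therefore leave two cases: either $a=0$ with $k\le3$ or $e=1$, or $a\ne0$ with $k\le2$.

\paragraph{Step 3: the case $a=0$.}
The fields $\tilde Z$ are parallel in the normal bundle, so the operators $S_Z$ commute by the Ricci equation. Their joint eigenvalues are linear forms $\lambda_1,\dots,\lambda_k$ on $\RR^e$. By \eqref{eq:inv}, these forms can be ordered so as to be constant. We use only frames with $S_Ze_\alpha=\lambda_\alpha(Z)e_\alpha$.

Fix a vector $Z$ at which distinct forms take distinct values, and put $\kappa_\alpha=\lambda_\alpha(Z)$. The Codazzi equation says that
\[
\tau_{\gamma\alpha\beta}=(\kappa_\alpha-\kappa_\beta)\,\Gamma_{\gamma\alpha\beta}
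\]
is symmetric in its three indices. It therefore vanishes unless $\kappa_\alpha,\kappa_\beta,\kappa_\gamma$ are pairwise distinct.

Suppose first that there are at most two distinct forms. This includes the case $e=1$, since $S_{Z_0}=-I$. Then $\Gamma_{\gamma\alpha\beta}=0$ whenever $\lambda_\alpha\ne\lambda_\beta$. Consider the $k$ constant matrices obtained from \eqref{eq:entries} by setting $\Gamma=0$, together with the infinitesimal rotations inside the eigenspaces. They span a left-invariant distribution, and the bundles of all eigenframes over $M$ and $M'$ are integral manifolds of it.

Otherwise $k=3$ and the three forms are distinct. Then all the $\Gamma_{\gamma\alpha\beta}$ are constant multiples of $\tau=\tau_{123}$. Computing the sectional curvature of the plane of $e_1,e_2$ from these coefficients, and comparing it with the Gauss equation, gives
\[
\frac{2\tau^2}{(\kappa_1-\kappa_3)(\kappa_2-\kappa_3)}=\sum_{i=1}^e\lambda_1(E_i)\lambda_2(E_i).
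\]
So $\tau^2$ is constant. After replacing $e_1$ by $-e_1$ where necessary, $\tau$ is constant, and so are all the entries \eqref{eq:entries}.

\paragraph{Step 4: the case $a\ne0$.}
Regard $a$ as a linear map $\Lambda^2\RR^e\to T_yM$. We claim that the quadratic form $\omega\mapsto\|a(\omega)\|^2$ is constant. By \eqref{eq:inv}, the difference between the forms at two points vanishes on decomposable bivectors. It is therefore a combination of Pl\"ucker quadrics, that is, it equals $\omega\mapsto\Theta(\omega\wedge\omega)$ for a $4$-form $\Theta$. If $\Theta\ne0$, the restriction of this difference to $\Lambda^2$ of a suitable $4$-dimensional subspace has rank six. But the difference has rank at most $2k\le4$. This proves the claim.

We can therefore choose frames in which $a$ has constant coefficients and $e_1$ lies in its image. If $k=1$, then $S_Z=\tr S_Z$ is constant, $\Gamma=0$, and we are done. Let $k=2$, and write $a=a_1e_1+a_2e_2$. We show that $S_Z$ can be taken to have constant entries.
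\begin{itemize}
\item Suppose that $a_1$ and $a_2$ are linearly independent. Two linear maps whose values are parallel at every point are either proportional or both of rank one, and a skew form cannot have rank one. So $a(Z,\cdot)$ maps onto $T_yM$ for generic $Z$. The third quantity in \eqref{eq:inv} then shows that $S_Z$ has constant entries for generic $Z$, and hence for all $Z$.
\item Otherwise $a_2=0$. The third quantity in \eqref{eq:inv} shows that $\ip{S_Ze_1}{e_1}$ is constant. Using $\tr S_Z$ and $\tr S_Z^2$, so are $\ip{S_Ze_2}{e_2}$ and $\ip{S_Ze_1}{e_2}^2$. The linear form $Z\mapsto\ip{S_Ze_1}{e_2}$ is thus constant up to sign, and we fix its sign by the choice of $e_2$.
\end{itemize}

It remains to treat $\Gamma_{112}$ and $\Gamma_{212}$. The field $e_1$ is a constant combination of the fields $a(E_i,E_j)$. So $\Gamma_{212}=\dv_Me_1$ is constant by \eqref{eq:inv}. The Ricci equation expresses the exterior derivatives of the normal connection forms $\ip{\cdot}{a(E_i,E_j)}$ as quadratic polynomials in the entries of $S$ and $a$. Hence the form $\theta=\ip{\cdot}{e_1}$ has constant $d\theta(e_1,e_2)$, and this number equals $\Gamma_{112}$. All the entries \eqref{eq:entries} are now constant.
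\end{proof}

\subsection{Universality}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
We first note that every continuous function on $\Col_t$ can be approximated uniformly by a node feature of a $t$-layer network. This follows by induction. The points $(c,\Lambda)$ of $\Col_{t+1}$ are separated by continuous functions of $c$ and by integrals of continuous functions against $\Lambda$. By Stone--Weierstrass, polynomials in these quantities are dense. By the induction hypothesis and the universal approximation theorem, one more layer approximates any such polynomial. The same argument, applied to the readout, shows that $T$-layer networks approximate every continuous function on $\mathrm{Prob}(\Col_T)$.

Let $d\le5$. By Theorem~\ref{thm:complete}, the restriction of $f$ to the compact set $\K_\infty(\lambda)$ is a function of the output of $d+1$ iterations. This function is continuous by compactness, and it extends to $\mathrm{Prob}(\Col_{d+1})$ by Tietze's theorem. So some network $\mathcal N$ with $d+1$ layers satisfies $|\mathcal N-f|<\epsilon$ on $\K_\infty(\lambda)$. This inequality defines an open subset of $\K$. The compact sets $\K_D(\lambda)$ decrease to $\K_\infty(\lambda)$, so one of them with finite $D$ lies in that open subset.

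Now let $d\ge6$, and scale a pair $\mu_\pm$ from Theorem~\ref{thm:six} into the unit ball. Choose $\lambda$ with $\mu_\pm\in\K_\infty(2\lambda)$. Let $f$ be the Wasserstein distance to the $O(d)$-orbit of $\mu_+$, so that $f(\mu_+)=0<f(\mu_-)$. Each of $\mu_\pm$ is a limit of centrally symmetric finite clouds, and for every finite $D$ these clouds eventually lie in $\K_D(\lambda)$. Every network is continuous and satisfies $\mathcal N(\mu_+)=\mathcal N(\mu_-)$. The supremum of its error over the clouds in $\K_D(\lambda)$ is therefore at least $f(\mu_-)/2$.
\end{proof}

\section{Sharpness of the Rank Condition}\label{app:hopf}

Let $H:\RR^8\to\RR^5$ be the quaternionic Hopf map. It is surjective and satisfies $\|H\|=r^2$. Its coordinates are $H_i=\ip{x}{L_ix}$, where $L_1,\dots,L_5$ are anticommuting symmetric orthogonal matrices with $L_1\cdots L_5=\pm I$. We have $\Delta H_i=0$ and $\ip{\nabla H_i}{\nabla H_j}=4\delta_{ij}r^2$. So $\RR[r^2,H]$ is a Laplacian algebra, and $H\mapsto-H$ is an automorphism of it.

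Let $b_1,\dots,b_5$ be the standard basis of $\RR^5$. Let $Y$ be the union of the closed balls of radius $1/4$ about the points $ib_i$, for $i=1,\dots,5$. By Lemma~\ref{lem:transfer}, the solids $H^{-1}(Y)$ and $H^{-1}(-Y)$ are indistinguishable.

The points of the first solid with $r^2=i-1/4$ span the $(+1)$-eigenspace of $L_i$, and those of the second span its $(-1)$-eigenspace. A congruence $g$ would therefore satisfy $gL_ig^{-1}=-L_i$ for all five indices. This is impossible, since $L_1\cdots L_5=\pm I$.

Finally, we compute the rank of $H^{-1}(Y)$. Apply \eqref{eq:transfer} to the uniform measure on a ball, and approximate the indicator of $Y$ by polynomials in $L^1$. This shows that the Laplacian algebra $\A$ generated by the moments of the solid lies in $\RR[r^2,H]$. Conversely, by \eqref{eq:dual}, $\A$ contains the second moment of the solid under any polynomial weight in $r^2$, and hence under any continuous radial weight. So it contains the second moment of each of the five pieces. For the $i$th piece, the coefficient of $H_j$ in this moment is proportional to the integral of $H_j$ over the piece, which is nonzero exactly when $j=i$. Thus $\A=\RR[r^2,H]$, and the rank is $5=d-3$.

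\end{document}
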